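\documentclass[reqno,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\caL}{\mathcal{L}}
\newcommand{\caN}{\mathcal{N}}
\newcommand{\caP}{\mathcal{P}}
\newcommand{\bsH}{\boldsymbol{H}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\erfc}{erfc}

\title{Short Proofs for Weak Detection\\ in the Spiked Wigner Model with General Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of testing between two ranks of the signal in a spiked Wigner matrix. Jung, Chung, and Lee proved that the log-likelihood ratio is asymptotically Gaussian when the noise is Gaussian and the signal-to-noise ratio is small. We give a short proof that needs no cavity method, no estimate under the posterior, and no cycle counts. By convexity, three moments of the rank-$1$ likelihood ratio determine its limit law, and the rank-$k$ likelihood ratio is asymptotically a multiple of its $k$-th power. We also derive their central limit theorem for linear spectral statistics from the classical unspiked case, without local laws.
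\end{abstract}

\section{Introduction}\label{sec:intro}

In the spiked Wigner model one observes
\begin{equation}\label{eq:model}
M=\sqrt{\lambda}\,XX^T+H,
\end{equation}
where $X$ is an $N\times k$ spike, $H$ is an $N\times N$ Wigner matrix, and $\lambda$ is the signal-to-noise ratio (SNR). For small $\lambda$ the rank $k$ cannot be identified with probability tending to one. Weak detection asks for the smallest error that a test can still achieve.

\textbf{Rank-$1$ spiked Wigner matrix:}
For Gaussian noise and a bounded i.i.d.\ prior, El Alaoui, Krzakala, and Jordan \cite{EKJ} found the Gaussian limit of the logarithm of the likelihood ratio (LR) by the cavity method. Chung and Lee \cite{CL}, building on \cite{BL}, attained the resulting optimal error with a test based on linear spectral statistics (LSS), that is, statistics of the form $\Tr f(M)$.

\textbf{Main problem:}
Fix integers $0\le k_1<k_2$ and consider
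\[
\bsH_1:k=k_1,\qquad \bsH_2:k=k_2.
\]
The solution of this testing problem by Jung, Chung, and Lee \cite{JCL} rests on two limit theorems. Their Theorem 3.2 gives the limit of the log-LR. Its proof derives a differential equation for the characteristic function, using cavity computations and fourth moment bounds for four kinds of overlaps under two coupled posteriors. Their Theorem 4.2 is a central limit theorem (CLT) for the LSS, proved by interpolation, eigenvalue rigidity, and the isotropic local law. Our aim is to prove both theorems by simpler means.

\textbf{Main contributions:}
Let $Z_k$ be the LR of rank $k$ against pure noise. The integer moments of the $Z_k$ follow from the ordinary CLT, and their limits are lognormal moments. This is not enough by itself, because the lognormal law is not determined by its moments and only finitely many moments stay bounded at a given $\lambda$. We close the gap with two observations.
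\begin{itemize}
\item The function $p\mapsto p^{-1}\log\E Z_1^p$ is convex, because $\log Z_1$ is a convex function of the noise. Its values at $p=1,2,3$ are asymptotically collinear. It is therefore asymptotically affine on $[1,3]$, which makes $\log Z_1$ asymptotically Gaussian.
\item Expanding a square shows that $Z_k-c_kZ_1^k\to0$ in $L^2$ for a constant $c_k$. All ranks are thus governed by one Gaussian variable, and the case $k_1\ne0$ needs no separate treatment.
\end{itemize}
The only computation specific to the model is a standard moment calculation under the prior. The convexity is a known general property of Gaussian measure, and we include its short proof.

For the LSS, we read the effect of the spike off a $k\times k$ determinant, whose limit requires only Wigner's count of trees. As in \cite{JCL}, the classical CLT without a spike is taken as known.

\subsection{Model}

\begin{defn}[Wigner matrix]\label{def:wigner}
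A real symmetric $N\times N$ matrix $H$ is a Wigner matrix if its entries $H_{ij}$, $i\le j$, are independent and centered, each moment of $\sqrt N|H_{ij}|$ is bounded uniformly in $i,j,N$, and, for constants $w_2,w_3,w_4$,
\[
N\E H_{ii}^2=w_2,\qquad N\E H_{ij}^2=1,\quad N^{3/2}\E H_{ij}^3=w_3,\quad N^2\E H_{ij}^4=w_4\quad(i<j).
\]
\end{defn}

\begin{defn}[Spiked Wigner matrix]\label{def:spiked}
A rank-$k$ spiked Wigner matrix is a matrix \eqref{eq:model} in which $H$ is a Wigner matrix and $X$ is deterministic with $X^TX\to I_k$.
\end{defn}

Orthonormality of the columns is used in the proof in \cite{JCL}. Both this condition and the uniformity of the moment bounds are written out in the sequel \cite{JCL2}.

\begin{defn}[Spiked Gaussian Wigner matrix]\label{def:gauss}
Let the prior $\caP$ be a centered law with unit variance, supported in $[-b,b]$. A rank-$k$ signal is a matrix $V=\sqrt{\lambda/N}\,XX^T$, where $X\in\R^{N\times k}$ has i.i.d.\ entries with law $\caP$. The data matrix is $Y=V+W$, where $W/\sqrt N$ is an independent Wigner matrix with Gaussian entries and $w_2>0$. We write $\Q_k$ for the law of $Y$.
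\end{defn}

\subsection{Other related works}

Gaussian limits of this type go back to the Sherrington--Kirkpatrick (SK) model. Besides the cavity method, there are two established approaches. The first expands in cycles \cite{ALR} or conditions on them; Banerjee and Ma \cite{BM} treat rectangular models with several spikes in this way. It requires a joint CLT for cycles of all lengths in addition to a moment calculation. The second uses martingales \cite{CN} or Stein's method \cite{DK}, and requires concentration of the Gibbs average of the squared overlap. Our proof has neither step. Barra and Guerra \cite{BG} compute lognormal integer moments in a Hopfield model, but they return to overlaps to reach real exponents. For the rank-$1$ LR with non-Gaussian noise, see \cite{CLL,CHL}.

The convexity we use is the easier half of a theorem of W.-K. Chen \cite{Chen}, which has a precursor in \cite{AC} and rests on the formula of Bou\'e and Dupuis \cite{BD}. The closest application is that of Schertzer \cite{Sch}, who combines it with two moments to bound the variance of the critical SK free energy; see also \cite{YChen}. We are not aware of an earlier use of a third moment to obtain the limit law from it.

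The determinant in Section \ref{sec:LSS} is the usual tool for locating outliers \cite{BGN}. The effect of a finite-rank perturbation on expected traces has also been computed by infinitesimal free probability \cite{Shl,Au}. In that section we claim only an economical use of standard tools.

\subsection{Organization of the paper}

Section \ref{sec:main} states the theorems. Section \ref{sec:LR} treats the LR and Section \ref{sec:LSS} treats the LSS; the auxiliary results they use are proved in Appendices \ref{app:LR} and \ref{app:LSS}, respectively. Section \ref{sec:conclusion} concludes. Appendix \ref{app:range}, on which nothing else depends, enlarges the range of $\lambda$.

\section{Main results}\label{sec:main}

Throughout, $0<\lambda<1$, all limits are taken as $N\to\infty$ with the ranks fixed, $\Rightarrow$ denotes convergence in law, and $G$ is a standard normal variable.

\subsection{Gaussian convergence of the log-LR}

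Let $\caL=\dd\Q_{k_2}/\dd\Q_{k_1}$. The following is Theorem 3.2 of \cite{JCL}, with an explicit value for the constant $\lambda_0(k_1,k_2,\caP)$ whose existence is asserted there.

\begin{thm}\label{thm:LR}
In the model of Definition \ref{def:gauss}, let $\lambda<\lambda_0:=1/(3k_2^2b^4)$. Then
\[
\log\caL\Rightarrow\caN(-\mu,2\mu)\quad\text{under }\bsH_1,\qquad
\log\caL\Rightarrow\caN(\mu,2\mu)\quad\text{under }\bsH_2,
\]
where
\[
\mu=\frac{(k_2-k_1)^2}{4}\left(-\log(1-\lambda)+\Big(\frac2{w_2}-1\Big)\lambda\right).
\]
\end{thm}

In Theorem \ref{thm:range} we show that $\lambda_0$ can be chosen independently of the ranks, and equal to $1$ for the Rademacher prior.

\subsection{CLT for the LSS}

Let $\rho(\dd y)=\frac1{2\pi}\sqrt{4-y^2}\,\dd y$ be the semicircle law on $[-2,2]$, and define the Chebyshev coefficients
\[
\tau_\ell(f)=\frac1{2\pi}\int_{-\pi}^{\pi}f(2\cos\phi)\cos(\ell\phi)\,\dd\phi.
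\]
The following is Theorem 4.2 of \cite{JCL}.

\begin{thm}\label{thm:LSS}
Let $M$ be as in Definition \ref{def:spiked}, and let $f$ be analytic on an open interval containing $[-2,2]$. Then the spectrum of $M$ lies in this interval with probability tending to one, and
\[
\Tr f(M)-N\int f\,\dd\rho\Rightarrow\caN\big(m_k(f),V_0(f)\big),
\]
where
\begin{align*}
m_k(f)&=\frac{f(2)+f(-2)}4-\frac{\tau_0(f)}2+(w_2-2)\tau_2(f)+(w_4-3)\tau_4(f)+k\sum_{\ell\ge1}\lambda^{\ell/2}\tau_\ell(f),\\
V_0(f)&=(w_2-2)\tau_1(f)^2+2(w_4-3)\tau_2(f)^2+2\sum_{\ell\ge1}\ell\,\tau_\ell(f)^2.
\end{align*}
\end{thm}

\begin{rem}
For $w_2>0$ and $w_4>1$, the limit law of the test statistic in \cite[Theorem 2.1]{JCL} is the special case
\[
f(y)=-\log(1+\lambda-\sqrt\lambda\,y)+\sqrt\lambda\Big(\frac2{w_2}-1\Big)y+\lambda\Big(\frac1{w_4-1}-\frac12\Big)y^2.
\]
Here $\tau_1=2\sqrt\lambda/w_2$, $\tau_2=\lambda/(w_4-1)$, and $\tau_\ell=\lambda^{\ell/2}/\ell$ for $\ell\ge3$. Hence $m_k=m_0+k\Delta$ and $V_0=2\Delta$, where $\Delta=\sum_{\ell\ge1}\lambda^{\ell/2}\tau_\ell$. For the test with threshold $(m_{k_1}+m_{k_2})/2$, the sum of the two error probabilities tends to $\erfc((k_2-k_1)\sqrt\Delta/4)$. When $w_4=3$ this equals $\erfc(\sqrt\mu/2)$, the limiting error of the LR test given by Theorem \ref{thm:LR}.
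\end{rem}

\section{LR test for spiked Gaussian Wigner matrices}\label{sec:LR}

Equip the symmetric matrices with the inner product
\[
\langle A,B\rangle=\sum_{i<j}A_{ij}B_{ij}+\frac1{w_2}\sum_iA_{ii}B_{ii}
\]
and the associated norm $|\cdot|$, so that $W$ is a standard Gaussian vector. With $\E_V$ denoting the average over a rank-$k$ signal,
\begin{equation}\label{eq:Z}
Z_k(Y):=\frac{\dd\Q_k}{\dd\Q_0}(Y)=\E_V\,e^{\langle Y,V\rangle-|V|^2/2},\qquad \caL=\frac{Z_{k_2}}{Z_{k_1}}.
\end{equation}
Unless stated otherwise, $Z_k$ is evaluated at the pure noise $W$. Set
\[
\sigma^2=-\frac12\log(1-\lambda)+\Big(\frac1{w_2}-\frac12\Big)\lambda>0,\qquad\text{so that}\qquad 2\mu=(k_2-k_1)^2\sigma^2.
\]

\subsection{Moments and a criterion for Gaussian convergence}

We use two facts, both proved in Appendix \ref{app:LR}.

\begin{lem}[Moments]\label{lem:moments}
Let $r_1,\dots,r_n$ be nonnegative integers and $m=\sum_{\alpha<\beta}r_\alpha r_\beta$. If $\lambda mb^4<1$, then
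\[
\E[Z_{r_1}\cdots Z_{r_n}]\to e^{m\sigma^2}.
\]
\end{lem}

\begin{prop}[Three moments suffice]\label{prop:three}
For each $N$, let $S_N=F_N(g_N)$, where $g_N$ is a standard Gaussian vector and $F_N$ is a convex $C^2$ function with bounded gradient and Hessian. The dimension and the bounds may depend on $N$. If
\begin{equation}\label{eq:three}
\E e^{pS_N}\to e^{p(p-1)\sigma^2/2}
\end{equation}
for $p=1,2,3$, then $S_N\Rightarrow\sigma G-\sigma^2/2$.
\end{prop}

\subsection{Proof of Theorem \ref{thm:LR}}

Every use of Lemma \ref{lem:moments} below has $m\le\max\{3,\binom{2k_2}2\}\le3k_2^2$, which $\lambda<\lambda_0$ permits.

\emph{Rank one.} By \eqref{eq:Z}, $Y\mapsto\log Z_1(Y)$ is the log-Laplace transform of a compactly supported measure. Its gradient and Hessian are the mean and covariance of a probability measure with the same support. Hence both are bounded and the function is convex. Lemma \ref{lem:moments} gives $\E Z_1^p\to e^{\binom p2\sigma^2}$ for $p=1,2,3$, so Proposition \ref{prop:three} yields $\log Z_1\Rightarrow\sigma G-\sigma^2/2$.

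\emph{General rank.} Let $k\le k_2$ and $c_k=e^{-\binom k2\sigma^2}$. By Lemma \ref{lem:moments} and the identity $\binom{2k}2=k^2+2\binom k2$,
\begin{equation}\label{eq:square}
\E\big(Z_k-c_kZ_1^k\big)^2\to e^{k^2\sigma^2}-2c_k\,e^{(k^2+\binom k2)\sigma^2}+c_k^2\,e^{\binom{2k}2\sigma^2}=0.
\end{equation}
Therefore
\begin{equation}\label{eq:joint}
(Z_k)_{0\le k\le k_2}\Rightarrow\big(e^{k\sigma G-k^2\sigma^2/2}\big)_{0\le k\le k_2}.
\end{equation}

\emph{Change of measure.} Each $Z_k$ is uniformly integrable in $N$, since it is nonnegative and both it and its limit have mean $1$. For bounded continuous $h$, \eqref{eq:joint} thus gives
\[
\E_{\Q_k}h(\log\caL)=\E\Big[Z_k\,h\Big(\log\frac{Z_{k_2}}{Z_{k_1}}\Big)\Big]
\to\E\Big[e^{k\sigma G-k^2\sigma^2/2}\,h\Big((k_2-k_1)\sigma G-\frac{k_2^2-k_1^2}2\sigma^2\Big)\Big].
\]
The exponential weight shifts the mean of $G$ to $k\sigma$. So, under $\Q_k$,
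\[
\log\caL\Rightarrow\caN\Big((k_2-k_1)\Big(k-\frac{k_1+k_2}2\Big)\sigma^2,\ (k_2-k_1)^2\sigma^2\Big).
\]
The choices $k=k_1$ and $k=k_2$ prove the theorem. \qed

\section{Central Limit Theorem for Spiked Wigner Matrices}\label{sec:LSS}

We quote two classical facts about a Wigner matrix without a spike. First, $\|H\|\to2$ in probability; see \cite{FK} and \cite[Section 5.1]{BS}. Second, Theorem \ref{thm:LSS} holds for $k=0$. This is the theorem of Bai and Yao \cite{BY}; see also \cite[Section 4]{BL} with $J=J'=0$. We also need the following lemma, which is proved in Appendix \ref{app:LSS}.

\begin{lem}\label{lem:walk}
For deterministic unit vectors $x\in\R^N$ and fixed $n\ge1$, $x^TH^nx\to\int y^n\rho(\dd y)$ in probability.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:LSS}]
By the case $k=0$ and Slutsky's lemma, it suffices to locate the spectrum of $M$ and to show that
\begin{equation}\label{eq:shiftLSS}
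\Tr f(M)-\Tr f(H)\to k\sum_{\ell\ge1}\lambda^{\ell/2}\tau_\ell(f)\qquad\text{in probability}.
\end{equation}
Write $z=t+1/t$. As $t$ runs counterclockwise over the circle $|t|=r<1$, $z$ runs clockwise over an ellipse around $[-2,2]$. Choose $r$ so close to $1$ that the interval of analyticity contains $\pm(r+1/r)$ and $f$ extends analytically to a neighborhood of the filled ellipse. Fix $r<R<1$ and $2<a<R+1/R$. We may work on the event $\|H\|\le a$.

Put $\varphi_t(y)=(1+t^2-ty)^{-1}$, so that $t\varphi_t(y)=(z-y)^{-1}$. The functions $\varphi_t$, $|t|\le R$, form a compact subset of $C[-a,a]$. They satisfy $\int\varphi_t\,\dd\rho=1$, by the formula for the Stieltjes transform of $\rho$. Lemma \ref{lem:walk}, polarization, and the Weierstrass approximation theorem therefore give $X^T\varphi_t(H)X\to I_k$ in probability, uniformly on $|t|\le R$. By Sylvester's determinant identity,
\[
D(t):=\det\big(I_k-\sqrt\lambda\,t\,X^T\varphi_t(H)X\big)=\frac{\det(zI-M)}{\det(zI-H)}\qquad(0<|t|\le R).
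\]
The function $D$ is analytic on $|t|\le R$ and converges there to $(1-\sqrt\lambda\,t)^k$, uniformly in probability.

This limit has no zero in the disk. Hence, with probability tending to one, $M$ has no eigenvalue of modulus at least $R+1/R$, and the spectra of $M$ and $H$ both lie inside the ellipse. Cauchy's estimate gives uniform convergence of $D'/D$ on $|t|=r$. The residue theorem in the variable $z$ now yields
\[
\Tr f(M)-\Tr f(H)=-\frac1{2\pi\ii}\oint_{|t|=r}f\Big(t+\frac1t\Big)\frac{D'(t)}{D(t)}\,\dd t
\to k\sum_{\ell\ge1}\frac{\lambda^{\ell/2}}{2\pi\ii}\oint_{|t|=r}f\Big(t+\frac1t\Big)t^{\ell-1}\,\dd t
\]
in probability. Moving the contour to $|t|=1$ shows that the last integral equals $2\pi\ii\,\tau_\ell(f)$. This proves \eqref{eq:shiftLSS}.
\end{proof}

\section{Conclusion and Future Works}\label{sec:conclusion}

We obtained the limit of the log-LR in \cite{JCL} from a moment calculation under the prior and Gaussian convexity, and the CLT for the LSS from a $k\times k$ determinant. We did not treat the entrywise transformation of \cite{JCL}. We also did not recover the rate $O(N^{-1/2})$ for the characteristic function, which their proof gives although it is not part of their theorem.

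Proposition \ref{prop:three} uses no matrix structure, so it applies to any bounded signal in additive Gaussian noise once \eqref{eq:three} is checked. It would be interesting to find a substitute for it when the noise is not Gaussian.

\appendix

\section{Proofs of Lemma \ref{lem:moments} and Proposition \ref{prop:three}}\label{app:LR}

\subsection{Proof of Lemma \ref{lem:moments}}

Let $V_1,\dots,V_n$ be independent signals of ranks $r_1,\dots,r_n$. Integrating out $W$ in \eqref{eq:Z} gives
\[
\E[Z_{r_1}\cdots Z_{r_n}]=\E\exp\sum_{\alpha<\beta}\langle V_\alpha,V_\beta\rangle.
\]
The exponent has one term for each of the $m$ pairs $\{x,y\}$ of columns belonging to different signals, namely
\begin{equation}\label{eq:pair}
\frac\lambda N\langle xx^T,yy^T\rangle=\frac\lambda2\,\xi_{xy}^2+\lambda\Big(\frac1{w_2}-\frac12\Big)\frac1N\sum_ix_i^2y_i^2,
\qquad \xi_{xy}:=\frac1{\sqrt N}\sum_ix_iy_i.
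\end{equation}
We may assume $m\ge1$. The average $N^{-1}\sum_ix_i^2y_i^2$ is bounded and tends to $1$ in probability. For each $i$, the $m$ products $x_iy_i$ are centered and orthonormal, because in two distinct pairs some column occurs only once. By the multivariate CLT, the $\xi_{xy}$ converge jointly to independent standard normal variables. Since $\E e^{\lambda G^2/2}=(1-\lambda)^{-1/2}$, the lemma follows once we check uniform integrability.

Choose $q>1$ such that $c=q\lambda m$ satisfies $cb^4<1$, and let $\xi$ be one of the $\xi_{xy}$. Hoeffding's lemma gives $\E e^{s\xi}\le e^{b^4s^2/2}$ for all real $s$. By H\"older's inequality, with $G$ independent of $\xi$,
\[
\E\exp\Big(\frac{q\lambda}2\sum_{\{x,y\}}\xi_{xy}^2\Big)\le\E e^{c\xi^2/2}=\E e^{\sqrt c\,G\xi}\le\E e^{cb^4G^2/2}<\infty.
\]
The bound does not depend on $N$, as required. \qed

\subsection{Proof of Proposition \ref{prop:three}}

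The next lemma and its proof are taken from \cite[Theorem 1 and Lemma 1]{Chen}. We include the argument for completeness.

\begin{lem}[Gaussian convexity]\label{lem:convex}
Let $F:\R^d\to\R$ be convex and $C^2$ with bounded gradient and Hessian, and let $g$ be standard Gaussian. Then $\psi(p)=p^{-1}\log\E e^{pF(g)}$ is convex on $(0,\infty)$.
\end{lem}

\begin{proof}
Let $B$ be a Brownian motion in $\R^d$ and put $u(t,x)=p^{-1}\log\E e^{pF(x+B_{1-t})}$. The heat equation for $e^{pu}$ reads $\partial_tu+\frac12\Delta u+\frac p2|\nabla u|^2=0$. For a bounded progressively measurable process $a$, set $\eta_t=B_t+p\int_0^ta_s\,\dd s$. It\^o's formula gives
\[
\E\Big[F\Big(B_1+p\int_0^1a_t\,\dd t\Big)-\frac p2\int_0^1|a_t|^2\dd t\Big]=\psi(p)-\frac p2\,\E\int_0^1|a_t-\nabla u(t,\eta_t)|^2\dd t.
\]
Since $\nabla u$ is bounded and Lipschitz in $x$, the equation $\dd\eta_t=\dd B_t+p\nabla u(t,\eta_t)\,\dd t$ has a strong solution, and so the last term vanishes for some $a$. Thus $\psi(p)$ is the maximum of the left side over $a$. For each fixed $a$, the left side is convex in $p$.
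\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:three}]
By Lemma \ref{lem:convex}, the function
\[
\delta_N(p)=\frac1p\log\E e^{pS_N}-\frac{(p-1)\sigma^2}2
\]
is convex, and by assumption it tends to $0$ at $p=1,2,3$. On $[1,3]$ it lies below its secant through $1$ and $3$. On $[1,2]$ it lies above its secant through $2$ and $3$, and on $[2,3]$ above its secant through $1$ and $2$. All three lines tend to zero, so \eqref{eq:three} holds for every real $p\in[1,3]$.

Tilt the probability measure by the density $e^{2S_N}/\E e^{2S_N}$. For $|s|\le1$, the moment generating function of $S_N$ under the tilted measure is
\[
\frac{\E e^{(2+s)S_N}}{\E e^{2S_N}}\to e^{(3s+s^2)\sigma^2/2}.
\]
Hence the tilted law of $S_N$ converges to that of $S\sim\caN(3\sigma^2/2,\sigma^2)$. Undoing the tilt, we find for every continuous $h$ with compact support that
\[
\E h(S_N)\to e^{\sigma^2}\,\E\big[e^{-2S}h(S)\big]=\E h(\sigma G-\sigma^2/2).\qedhere
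\]
\end{proof}

\section{Proof of Lemma \ref{lem:walk}}\label{app:LSS}

Expand $x^TH^nx=\sum x_{i_0}x_{i_n}H_{i_0i_1}\cdots H_{i_{n-1}i_n}$ over walks $(i_0,\dots,i_n)$. The mean is a sum over $d=1$ walk, and the variance is a sum of covariances over $d=2$ walks. Each expectation or covariance of products of entries is $O(N^{-dn/2})$. It vanishes unless every edge, loops included, is traversed at least twice in total and, when $d=2$, the two walks share an edge. The resulting graph is then connected and has $v\le dn/2+1$ vertices. Equality holds only for a tree in which every edge is traversed exactly twice.

Group the terms into finitely many shapes according to which indices coincide. If a vertex carries $j$ of the $2d$ endpoints, summing over its label gives at most $\sum_i|x_i|^j\le N^{1-\min(j,2)/2}$. A shape therefore contributes
\[
O\big(N^{v-dn/2-J/2}\big),\qquad J:=\sum_{\text{vertices}}\min(j,2)\ge2.
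\]
This tends to zero unless the shape is a doubly traversed tree and $J=2$. Note that a walk on a tree is closed exactly when it traverses each edge an even number of times.

For $d=2$, a shared edge of such a tree is traversed once by each walk. So neither walk is closed, and $J=4$. The variance thus tends to zero. For $d=1$, the walk is closed, and each such shape contributes $(1+o(1))\sum_ix_i^2\to1$. As in Wigner's theorem, the number of these shapes is the Catalan number $C_{n/2}$ for even $n$ and zero for odd $n$. This number equals $\int y^n\rho(\dd y)$. \qed

\section{Extension to a range of SNR independent of the ranks}\label{app:range}

This appendix goes beyond the statement in \cite{JCL}. For larger $\lambda$ the moments of $Z_k$ may diverge, so we pass to a weak limit first and compute moments afterwards. In place of Lemma \ref{lem:convex} we use Ehrhard's inequality \cite{Ehr}: if $\gamma$ is the standard Gaussian measure, $\Phi$ is the normal distribution function, $A,B$ are closed convex sets of positive measure, and $0<\alpha<1$, then
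\[
\Phi^{-1}\big(\gamma(\alpha A+(1-\alpha)B)\big)\ge\alpha\,\Phi^{-1}(\gamma(A))+(1-\alpha)\,\Phi^{-1}(\gamma(B)).
\]
Applying it to the sublevel sets of a convex function is standard; see \cite{PV}. The truncation in Step 1 below is in the spirit of \cite{CN}. The link between size bias and lognormal moments in Step 2 is classical; see \cite{AGK}.

\begin{thm}\label{thm:range}
Suppose in addition that $\int e^{sx}\caP(\dd x)\le e^{\kappa s^2/2}$ for all $s\in\R$. Then Theorem \ref{thm:LR} holds with $\lambda_0=1/\kappa$. In particular, for the Rademacher prior it holds for all $\lambda<1$.
\end{thm}

\begin{proof}
It suffices to prove \eqref{eq:joint}, since the change of measure in Section \ref{sec:LR} uses nothing else.

\emph{Step 1: adding a signal multiplies $Z_k$ by a constant.} Let $U,U',V$ be signals of ranks $k,k,\ell$, independent of each other and of $W$, and let $c=e^{k\ell\sigma^2}$. We claim that
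\begin{equation}\label{eq:shift}
Z_k(W+V)-cZ_k(W)=\E_U\big[e^{\langle W,U\rangle-|U|^2/2}\,(e^{\langle U,V\rangle}-c)\big]\to0\quad\text{in probability}.
\end{equation}
By \eqref{eq:pair} and the CLT argument following it, $\langle U,V\rangle$, $\langle U',V\rangle$, and $\langle U,U'\rangle$ converge jointly to independent variables. The limit $K$ of the first satisfies $\E e^K=c$.

Choose $q>1$ with $q^2\lambda\kappa<1$, and let $X$ and $X'$ be the spikes of $U$ and $V$. Let $\chi(U)$ be the indicator of the operator norm bound $\|X\|^2\le qN$, and define $\chi$ likewise for the other signals. By the law of large numbers, $\chi\to1$ in probability. If $\chi(U)=1$ and $\Gamma$ is a $k\times\ell$ standard Gaussian matrix, then
\[
\E_{X'}e^{\frac{q\lambda}{2N}\|X^TX'\|_F^2}=\E_\Gamma\E_{X'}e^{\sqrt{q\lambda/N}\,\Tr((X\Gamma)^TX')}\le\E_\Gamma e^{q^2\lambda\kappa\|\Gamma\|_F^2/2}<\infty.
\]
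By \eqref{eq:pair}, $\chi(U)e^{\langle U,V\rangle}$ is therefore uniformly integrable. The same argument applies to $\chi(V)e^{\langle U,V\rangle}$ and $\chi(U)e^{\langle U,U'\rangle}$.

For $L>0$, put $\bar c_L=\E\min(e^K,L)$ and $A(U,V)=\chi(U)\big(\min(e^{\langle U,V\rangle},L)-\bar c_L\big)$. This variable is bounded and asymptotically centered. Asymptotic independence and uniform integrability give
\[
\E\Big(\E_U\big[e^{\langle W,U\rangle-|U|^2/2}A(U,V)\big]\Big)^2=\E\big[A(U,V)A(U',V)e^{\langle U,U'\rangle}\big]\to0
\]
and
\[
\limsup_N\E\big|\chi(V)(e^{\langle U,V\rangle}-c)-A(U,V)\big|\le2(c-\bar c_L).
\]
Since $e^{\langle W,U\rangle-|U|^2/2}$ has mean $1$ over $W$, it follows that
\[
\limsup_N\E\big[\chi(V)\,|Z_k(W+V)-cZ_k(W)|\big]\le2(c-\bar c_L).
\]
Letting $L\to\infty$ proves \eqref{eq:shift}.

\emph{Step 2: moments of a limit.} The vector $Z=(Z_k)_{k\le k_2}$ is tight, because its entries are nonnegative with mean $1$. Let $\zeta$ be a subsequential limit. By the definition of $Z_\ell$, we have $\E[Z_\ell\,h(Z)]=\E h(Z(W+V))$. So \eqref{eq:shift} gives, for $\ell\le k_2$ and continuous compactly supported $h$ on $[0,\infty)^{k_2+1}$,
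\[
\E[\zeta_\ell\,h(\zeta)]=\E\,h\big((e^{k\ell\sigma^2}\zeta_k)_{k\le k_2}\big).
\]
This is an identity between finite measures, so it holds for all measurable $h\ge0$. Taking $\ell=1$ and $h=\mathbf 1\{\zeta_1=0\}$ shows that $\zeta_1>0$ almost surely. Taking monomials shows by induction that $\E[\zeta_{r_1}\cdots\zeta_{r_n}]=e^{m\sigma^2}$, with $m$ as in Lemma \ref{lem:moments}. The computation \eqref{eq:square} then gives $\zeta_k=c_k\zeta_1^k$. Finally, $\ell=1$ and $h=\zeta_1^p$ give $\E\zeta_1^{p+1}=e^{p\sigma^2}\E\zeta_1^p$, and hence
\begin{equation}\label{eq:allmoments}
\E\zeta_1^p=e^{p(p-1)\sigma^2/2}\qquad\text{for all }p\in\mathbb Z.
\end{equation}

\emph{Step 3: convexity.} Let $T_N$ be the quantile function of $\log Z_1$ composed with $\Phi$, so that $\log Z_1$ has the law of $T_N(G)$. The epigraph of $T_N$ is
\[
\big\{(y,x):y\le\Phi^{-1}\big(\p(\log Z_1\le x)\big)\big\}.
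\]
It is convex, by Ehrhard's inequality and the convexity of $\log Z_1$. Along the subsequence, the quantile functions converge on a dense set, so the convex functions $T_N$ converge everywhere. Thus $\log\zeta_1$ has the law of $T(G)$ for a finite convex function $T$.

Let $\alpha y+\beta\le T(y)$ be any supporting line. Then $\alpha\ge0$, since $T$ is nondecreasing. Moreover $\E\zeta_1^p\ge e^{p^2\alpha^2/2+p\beta}$ for $p>0$, and the reverse inequality holds for $p<0$. Letting $p\to\pm\infty$ in \eqref{eq:allmoments} gives $\alpha=\sigma$. Hence $T$ is affine with slope $\sigma$, and $\E\zeta_1=1$ forces $T(y)=\sigma y-\sigma^2/2$. Together with $\zeta_k=c_k\zeta_1^k$, this identifies every subsequential limit and proves \eqref{eq:joint}.
\end{proof}

\end{document}
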